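# Stable Recovery of Functions with Bounded Mixed Derivative – Lower Bounds for All Designs and the Sharp Logarithmic Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $d$-variate periodic functions from $\mathbf W^r_p$ in $L_q$ from $m$ samples, where $d\ge2$, $1<p<q<\infty$ and $r>1/p$. A decoder is called stable if it amplifies data errors, measured in a normalized discrete $L_q$-norm, by at most a fixed constant. For every sufficiently large constant, the best error over all sampling designs and all stable decoders is
$$m^{-\gamma}(\log m)^{(d-1)\gamma(q\gamma/r-1)+o(1)},\qquad \gamma=r-1/p+1/q .$$
The lower bound needs no assumption on the points. For $p<2\le q$ it follows that, among guarantees of the type known for square root Lasso, the logarithmic exponent $(d-1)(r-2/p+1)$ can be multiplied by $\gamma/r$ and by no smaller factor. For unstable decoders we claim no lower bound.

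**Keywords:** Sampling recovery, Noise blind decoders, Lower bounds, Sampling inequalities, Mixed smoothness

## 1 Introduction

In this paper we determine how far recovery guarantees for noise blind decoders can be improved when both the decoder and the sampling design may be changed. Throughout, $d\ge2$, $1<p<q<\infty$, $r>1/p$ and $\gamma:=r-1/p+1/q$.

Our starting point is the analysis of square root Lasso (`rLasso`) by Moeller, Pozharska and T. Ullrich [14]. Their Theorem 2 allows arbitrary data $\mathbf y\in\mathbb C^m$, and the proof of their Theorem 3 gives
$$\|f-R(\mathbf y)\|_{L_{\tilde q}}\le N^{1/2-1/\tilde q}\Big(\varepsilon\|f\|_{\mathbf W^r_p}+K\|\mathbf y-f(\mathbf X)\|_{2,\mu}\Big),\qquad \tilde q\ge2 .\tag{1}$$
Here $\|\cdot\|_{2,\mu}$ is the root mean square over the $m$ nodes $\mathbf X$, $K$ is a constant and $N\asymp m/(\log m)^3$. For $p<2\le q$, the resulting error bound [14, Corollary 3] is
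$$N^{1/2-1/q}\varepsilon\lesssim m^{-\gamma}(\log m)^{(d-1)(r-2/p+1)+3\gamma+1/2}.\tag{2}$$
This beats sparse grids if $1/p+1/q>1$ and $d$ is large. The gain lies entirely in the logarithm, whose optimality is left open in [14].

We keep the stability expressed by the last term of (1), measure the noise in the same norm as the error, and optimize everything else. This defines stable sampling numbers $\varrho^K_m$. Our main result, Corollary 1, states that
$$\varrho_m^K(\mathbf W^r_p)_{L_q}=m^{-\gamma}(\log m)^{(d-1)(v-1)\gamma+o(1)},\qquad v:=\frac{q\gamma}{r}\in(p,q),\tag{3}$$
for every fixed $K$ above an absolute constant. The lower bound (Theorem 1) holds for arbitrary points with arbitrary probability weights. The upper bound (Theorem 2) is attained by independent random points if $(d-1)(v-1)\ge1$, and by subsampled random points in general.

For $p<2\le q$, Corollary 2 identifies the best bound that a guarantee of the form (1) can provide in place of (2). It is
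$$m^{-\gamma}(\log m)^{(d-1)(r-2/p+1)\gamma/r+o(1)}.\tag{4}$$
Thus the $d$-dependent exponent in (2) can be reduced, but a part proportional to $d-1$ is unavoidable. The rate (4) beats sparse grids for every $d\ge2$, without the condition $1/p+1/q>1$.

The exponent $(d-1)(r-2/p+1)$ goes back to Jahn, T. Ullrich and Voigtlaender [9] for $q=2$. Greedy methods remove the summand $1/2$ in (2), see Dai, Temlyakov [4] and the account in [7, (1.6) and Theorem 1.1]. For $q\le p$ and $r>\max\{1/p,1/2\}$, optimal linear algorithms were recently found by Käßemodel, Neumayer, T. Ullrich [10] and Dũng [5].

Less is known about lower bounds for non-linear methods. Gasnikov and Temlyakov [7] obtain a logarithmic factor for the larger Hölder–Nikol'skii classes, but only $m^{-\gamma}$ for $\mathbf W^r_p$ with $p<q$. The lower bound in [13] concerns instance optimality with respect to a dictionary. We are not aware of an earlier lower bound for $p<2$, $p<q$ that exceeds $m^{-\gamma}$ by a power of $\log m$ on all designs, with or without stability. Stability is equivalent to a sampling inequality as in Wendland, Rieger [20], and is related to one-sided discretization [11].

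For the lower bound we take a bump and almost cancel its sample values with many small bumps of other shapes. This resembles the first step of the tree vectors of Guruswami, Manohar and Mosheiff [8] for random sparse matrices. Arbitrary points, however, may cluster on all scales. We use the record argument of Pliss [15] to select many suitable scales for each point, and average over them. The upper bound combines the counting of large values, as in Mendelson's small-ball method [12], with a unique neighbour argument in the spirit of [2,8].

*Notation.* We put
$$D:=d-1,\qquad\beta:=r-1/p,\qquad\vartheta:=D(v-1).$$
For $a\in\mathbb N_0^d$ let $|a|=\sum_i a_i$. Inequalities and rounding of vectors are componentwise, and $e_i$ are the unit vectors. We write $|E|$ for Lebesgue measure on $\mathbb T^d=[0,1)^d$ and $\#E$ for cardinality. A *cell* of *shape* $a$ and *level* $|a|$ is a half-open dyadic box with side lengths $2^{-a_i}$. The cell of shape $a$ containing $x$ is $Q_a(x)$. Constants in $\lesssim$ and $\asymp$ may depend on all fixed parameters, but not on $m$, $n$, the design or the function.

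## 2 Stable Sampling Numbers and Function Spaces

The space $\mathbf W^r_p$ consists of all $f=F_r*g$ with $g\in L_p(\mathbb T^d)$, where $\hat F_r(\mathbf k)=\prod_i\max\{1,|k_i|\}^{-r}$. Its norm is $\|g\|_{L_p}$. It embeds into $C(\mathbb T^d)$ since $r>1/p$.

A *design* is a probability measure $\mu=\sum_{l=1}^m\mu_l\delta_{x^l}$ with nodes $\mathbf X=(x^l)_l$. We put $\|\mathbf y\|_{q,\mu}=(\sum_l\mu_l|y_l|^q)^{1/q}$.

**Definition 1.** *For $K>0$, the stable sampling number $\varrho^K_m(\mathbf W^r_p)_{L_q}$ is the infimum of all $\varepsilon>0$ for which there are a design with at most $m$ nodes and a map $R$ such that*
$$\|f-R(\mathbf y)\|_{L_q}\le\varepsilon\|f\|_{\mathbf W^r_p}+K\|\mathbf y-f(\mathbf X)\|_{q,\mu}\quad\text{for all }f\text{ and }\mathbf y.\tag{5}$$

The usual non-linear sampling numbers $\varrho_m$ only involve $\mathbf y=f(\mathbf X)$, so $\varrho_m\le\varrho^K_m$.

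**Lemma 1.** *The guarantee (5) implies*
$$\|f\|_{L_q}\le\varepsilon\|f\|_{\mathbf W^r_p}+K\|f\|_{L_q(\mu)}\quad\text{for all }f\in\mathbf W^r_p.\tag{6}$$
*Conversely, (6) implies (5) with $2\varepsilon$ and $2K$ for the noise blind decoder*
$$R(\mathbf y)\in\operatorname*{argmin}_{g\in\mathbf W^r_p}\ \varepsilon\|g\|_{\mathbf W^r_p}+K\|\mathbf y-g(\mathbf X)\|_{q,\mu}.\tag{7}$$

*Proof.* Put $\mathbf y=0$ in (5). The choice $f=0$ gives $R(0)=0$, and (6) follows. A minimizer $g$ in (7) exists by convexity, coercivity and reflexivity. Comparing it with $f$ gives
$$\varepsilon\|f-g\|_{\mathbf W^r_p}+K\|f-g\|_{L_q(\mu)}\le2\big(\varepsilon\|f\|_{\mathbf W^r_p}+K\|\mathbf y-f(\mathbf X)\|_{q,\mu}\big).\tag{8}$$
Now apply (6) to $f-g$. ∎

We need two known facts about the mixed Besov spaces $\mathbf B^t_{\tilde p,\tilde p}$. Their norm is the $\ell_{\tilde p}$-norm of $(2^{t|s|}\|\delta_sf\|_{L_{\tilde p}})_{s\in\mathbb N_0^d}$, where $\delta_sf$ are the dyadic Fourier blocks.

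First, for $t\ge0$ and $1<p_0<\tilde p<p_1<\infty$, with $\mathbf W^0_{\tilde p}=L_{\tilde p}$,
$$\mathbf B^{t+1/p_0-1/\tilde p}_{p_0,p_0}\hookrightarrow\mathbf W^t_{\tilde p}\hookrightarrow\mathbf B^{t+1/p_1-1/\tilde p}_{p_1,p_1}.\tag{9}$$
This follows from Temlyakov's inequalities [17, p. 94], see also [7, Theorem 2.2] and [6, Section 3.4].

Second, let $(\psi_I)$ be the tensor product basis of sufficiently smooth periodized Daubechies wavelets, scaled so that $1\lesssim\|\psi_I\|_\infty\le1$. There are at most $2^{|a|}$ wavelets of shape $a$. Each is supported in a box, also denoted by $I$, with side lengths $\lesssim2^{-a_i}$. Boxes of the same shape have bounded overlap. If $f=\sum c_I\psi_I$ and $c_{(i)}$ is the vector of coefficients of level $i$, then
$$\|f\|_{\mathbf B^t_{\tilde p,\tilde p}}^{\tilde p}\asymp\sum_{i\ge0}2^{i(t\tilde p-1)}\|c_{(i)}\|_{\ell_{\tilde p}}^{\tilde p},\qquad |t|\le r+1,\quad 1<\tilde p<\infty.\tag{10}$$
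See [18, Section 1.3] for periodic wavelets and [16,19] for tensor products.

Given a smooth $\varphi$ with compact support in $(0,1)^d$, let $\varphi_Q$ be its affine copy on the cell $Q$.

**Lemma 2.** *For $1<p_0<p$ and sums over cells of level $n$,*
$$\Big\|\sum_Qc_Q\varphi_Q\Big\|_{\mathbf W^r_p}\lesssim2^{n\beta}\|c\|_{\ell_{p_0}}.$$

*Proof.* Let $f_a$ be the part of shape $a$, with coefficient vector $c_a$. Put $t=\beta+1/p_0$ and fix an integer $l\ge2t$. Differentiate $f_a$ exactly $l$ times in each direction with $s_i>a_i$. Since its summands have disjoint supports,
$$2^{t|s|}\|\delta_sf_a\|_{L_{p_0}}\lesssim2^{t|s|-l\sum_i(s_i-a_i)_+}2^{-n/p_0}\|c_a\|_{\ell_{p_0}}\le2^{n\beta}2^{-t\|s-a\|_1}\|c_a\|_{\ell_{p_0}}.$$
Young's convolution inequality and (9) finish the proof. ∎

The next lemma shows where the exponent $v$ comes from.

**Lemma 3.** *Let $\|f\|_{\mathbf W^r_p}\le2^{j\beta}$ and $\|f\|_{L_q}\le2^{-j/q}$ for some $j\in\mathbb R$. Let $v_1>v$, $q<\tilde q<\infty$ and $\omega=\min\{\beta,1/q\}$. Then, uniformly in $i$ and $j$,*
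$$\|c_{(i)}\|_{\ell_{v_1}}\lesssim1,\qquad\|c_{(i)}\|_{\ell_\infty}\lesssim2^{-\omega|i-j|},\qquad\|f\|_{L_{\tilde q}}\lesssim2^{-j/\tilde q}.$$

*Proof.* For $p_1>p$ and $q_1>q$, (9) and (10) give
$$\|c_{(i)}\|_{\ell_{p_1}}\lesssim2^{(j-i)\beta},\qquad\|c_{(i)}\|_{\ell_{q_1}}\lesssim2^{(i-j)/q}.$$
This proves the second bound. For $\alpha=1/(q\gamma)$ we have $\alpha\beta=(1-\alpha)/q$ and $\alpha/p+(1-\alpha)/q=1/v$. Hölder's inequality with $p_1=pv_1/v$ and $q_1=qv_1/v$ proves the first bound. Finally, (9) and (10) with $q<q_1<\tilde q$ yield
$$\|f\|_{L_{\tilde q}}\lesssim\sum_i2^{-i/\tilde q}\min\{2^{(j-i)\beta},2^{(i-j)/q}\}\lesssim2^{-j/\tilde q}.\qquad∎$$

## 3 Fooling Functions for Arbitrary Designs

Fix $0<\theta'<\theta<D(q-1)$ and $0<\eta\le1/4$, and let $n$ be large. Let $\mathcal A$ be the set of shapes of level $n$ and $k=\#\mathcal A\asymp n^D$. We first study non-increasing functions $F$ on $\mathbb N_0^d$. In the application, $F(b)=\mu(Q_b(x))$ for a node $x$.

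A *step* is a vector $u\in\mathbb N_0^d$ with $u_1=0$, $|u|\ge(\log n)^2$ and $u_i\ge|u|/(2D)$ for $i\ge2$. For any $u\in\mathbb N_0^d$ put $u^*=u-|u|e_1$.

**Definition 2.** *Let $M,\delta>0$. A pair $(b,u)$ is admissible for $F$ if $u$ is a step, $b$ and $b+u^*$ belong to $\mathcal A$, and*
$$2^{-n}\le M|u|^\theta F(b+u),\tag{A1}$$
$$F(b+le_i)\le M\Big(\frac{|u|}{l+1}\Big)^\theta F(b+u)\quad\text{for }i\ge2,\ 0\le l\le u_i,\tag{A2}$$
$$F\big(b+\lceil(1-\delta)u\rceil\big)\le(1+\eta)F(b+u).\tag{A3}$$

**Lemma 4 (Many admissible steps).** *There are $M,\delta,c_0>0$, depending only on $d,\theta,\theta',\eta$, such that the following holds for large $n$. Let $F$ be non-increasing with $F\ge\eta2^{-n}n^{-\theta'}$. Then all but at most $\eta k$ of the shapes $a\in\mathcal A$ with $F(a)\le2^{-n}/\eta$ satisfy*
$$\sum_{u:\ (a-u^*,u)\text{ admissible}}|u|^{-D}\ge c_0\log n.\tag{11}$$

*Proof.* Let $\mathcal B$ be any set of at least $\eta k$ shapes in $\mathcal A$ on which $F\le2^{-n}/\eta$. It suffices to prove (11) on average over $a\in\mathcal B$, because $\mathcal B$ then cannot consist of exceptions.

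Put $\ell(b)=\log_2\min\{2^nF(b),1/\eta\}$. Its values lie in an interval of length $\Lambda=\theta'\log_2n+2\log_2(1/\eta)$. The truncation has no effect at $b+y$ if $b\in\mathcal B$ and $y\ge0$.

The function $\phi(l)=k^{-1}\sum_{b\in\mathcal A}\ell(b+le_1)$ is non-increasing and drops by at most $\Lambda$ in total. For $y\ge0$ with $|y|\le n$,
$$\frac1k\sum_{b\in\mathcal A}\ell(b+y)=\phi(|y|)+O(\Lambda|y|/n).\tag{12}$$
Indeed, $\mathcal A+y$ and $\mathcal A+|y|e_1$ both consist of $k$ out of the $k(1+O(|y|/n))$ shapes of level $n+|y|$.

Let $S=\lfloor\log_2(n/\log n)\rfloor$. Choose $b\in\mathcal B$ and $s\in\{0,\dots,S\}$ independently and uniformly. Then choose an integer vector $u$ uniformly in $\{0\}\times[2^s,2^{s+1})^D$. Put $\alpha=(1-\theta'/\theta)/6$. The event $2^s<(\log n)^2$ has probability less than $\alpha$, and we discard it.

*Step 1: records.* Put $\ell_{-1}=\log_2(1/\eta)$ and $\ell_s=\max_{i\ge2}\ell(b+2^se_i)$. Call $s$ a record if
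$$\ell_{s'}\le\ell_s+\theta(s-s')\quad\text{for all }-1\le s'\le s.\tag{13}$$
The running maximum of $\ell_s+\theta s$ grows only at records, and by at most $\theta$ at each of them. Its total growth is at least $\theta(S+1)-\Lambda$. Hence $s$ is a record with probability at least $5\alpha$.

*Step 2: returning to $\mathcal B$.* Fix $u$ and an integer $J$. Consider the $b\in\mathcal B$ for which no $b+ju^*$ with $1\le j\le J$ belongs to $\mathcal B$. Their progressions $\{b+ju^*:0\le j\le J\}$ are disjoint. For large $n$ they lie in the set $\{z\in\mathbb Z^d:\sum z_i=n,\ z_i\ge-n\}$, which has $O(k)$ elements. So there are $O(k/J)$ such $b$. Fix $J$ such that, except with probability $\alpha$,
$$b+ju^*\in\mathcal B\quad\text{for some }1\le j\le J.\tag{14}$$

*Step 3: comparing directions.* Let $y_s=2J2^s(0,1,\dots,1)$. For $i\ge2$ the variable $\ell(b+2^se_i)-\ell(b+y_s)$ is non-negative. By (12), its expectation is at most
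$$\frac1{\eta(S+1)}\sum_{s=0}^S\big(\phi(2^s)-\phi(2JD2^s)\big)+o(1)\le\frac{\lceil\log_2(2JD)\rceil\Lambda}{\eta(S+1)}+o(1)=O(1).$$
By Markov's inequality there is a constant $M'$ such that, except with probability $\alpha$,
$$\ell(b+y_s)\ge\ell_s-M'.\tag{15}$$

*Step 4: avoiding jumps.* Fix $j\le J$ and $0<\delta\le1/2$. For a given integer $l$, the condition $(1-\delta)j|u|\le l<j|u|$ can hold for at most three values of $s$. For each of them, its conditional probability is at most $4D\delta+2^{-s}$. This is at most $5D\delta$ unless $s$ was discarded.

Write differences of $\phi$ as sums of the increments $\phi(l)-\phi(l+1)$. Then (12) shows that the non-negative variable
$$\ell\big(b+\lceil(1-\delta)ju\rceil\big)-\ell(b+ju),$$
set to zero on the discarded event, has expectation at most $15D\delta\Lambda/(\eta(S+1))+o(1)$. Fix $\delta$ so small that, except with probability $\alpha$, it is at most $\log_2(1+\eta)$ for every $j\le J$.

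*Conclusion.* With probability at least $\alpha$, the scale is not discarded and all four conditions hold. Take $j$ from (14). Then $ju$ is a step, $2^s\le|ju|\le2JD2^s$, and (15) gives
$$F(b+ju)\ge2^{-n}2^{\ell_s-M'}.$$
We check that $(b,ju)$ is admissible with $M=2^{M'+\theta}$. Inequality (13) with $s'=-1$ gives (A1) and the case $l=0$ of (A2). With $s'=\min\{s,\lfloor\log_2l\rfloor\}$ it gives the other cases of (A2). Step 4 gives (A3).

An admissible pair $(b,u')$ arises from at most $J$ triples $(b,s,u)$. Each of them has probability at most $(2JD)^D|u'|^{-D}/((S+1)\#\mathcal B)$. Therefore
$$\sum_{(b,u')\text{ admissible},\ b+u'^*\in\mathcal B}|u'|^{-D}\ge\frac{\alpha(S+1)\#\mathcal B}{J(2JD)^D},$$
as required. ∎

**Theorem 1.** *For all $\kappa,\eta_0>0$ there are $C$ and $m_0$ such that the following holds. Let $m\ge m_0$ and $V=(\log m)^{\vartheta-\kappa}/m$. For every design $\mu$ with at most $m$ nodes there is $f\in C^\infty(\mathbb T^d)$ with*
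$$\|f\|_{\mathbf W^r_p}\le CV^{-\beta},\qquad|\{f=1\}|\ge V/4,\qquad\int|f|^q\,d\mu\le\eta_0V.$$

*Proof. Step 1: parameters.* Since $(q-v)(1+p\beta)=q-p$, we can choose $1<p_0<p$ and $0<\theta'<\theta<D(q-1)$ with
$$(\theta'-\vartheta+\kappa)(1+p_0\beta)>D(q-p_0).$$
Let $n$ be minimal with $m\le2^nn^{\theta'}$, and define the integer $\sigma$ by $V/2<2^{-n-\sigma}\le V$. Then $2^\sigma\asymp n^{\theta'-\vartheta+\kappa}$. For large $m$ we thus have
$$0\le\sigma\le(\log n)^2,\qquad n^{D(q-p_0)}\le2^{\sigma(1+p_0\beta)}.\tag{16}$$

Take $\eta\le1/4$ with $(4q+8)\eta\le\eta_0$, and let $M,\delta,c_0$ come from Lemma 4. Choose the bump $0\le\varphi\le1$ equal to $1$ outside a set of measure $\eta/(1+2/c_0)$. For $a\in\mathcal A$ put
$$\Delta_a(x)=1-\varphi_{Q_{a+\sigma e_1}(x)}(x)+\sum_{\text{steps }u:\ a-u^*\in\mathcal A}\frac{1-\varphi_{Q_{a-u^*}(x)}(x)}{c_0|u|^D\log n}.$$
In this sum $|u|\le n$, so $\sum_u|u|^{-D}\le2\log n$ and $\int\Delta_a\,dx\le\eta$. The assertion is translation invariant. After translating $\mu$ we may therefore assume
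$$\frac1k\sum_{a\in\mathcal A}\int\Delta_a\,d\mu\le\eta.\tag{17}$$

*Step 2: the correction.* Let $P$ be a cell of shape $a+\sigma e_1$ with $a\in\mathcal A$. Consider a cell $Q$ that meets $P$ and has shape $b=a-u^*\in\mathcal A$ for a step $u$. The first side of $Q$ lies in that of $P$, while its other sides contain those of $P$. Thus $Q\cap P$ is a cell of shape $b+u=a+|u|e_1$. Any two such intersections are nested or disjoint.

Call $Q$ admissible if $(b,u)$ is admissible for $F_x=\mu(Q_{\cdot}(x))$, where $x\in Q\cap P$. This does not depend on $x$, because (A1)–(A3) only involve shapes $\le b+u$.

Order the admissible cells by increasing $|u|$, breaking ties arbitrarily, and define recursively
$$c_Q=\min\Big\{\frac1{c_0|u|^D\log n},\ 1-\sum_{Q'<Q,\ Q'\supset Q\cap P}c_{Q'}\Big\}.$$
Put
$$G=\sum_Qc_Q\mathbf 1_Q,\qquad f_P=\varphi_P-\sum_Qc_Q\varphi_Q.$$
By nestedness, $c_Q\ge0$ and $G\le1$ on $P$. Moreover, $G(x)=1$ at every $x\in P$ for which (11) holds with $F=F_x$. If $y$ lies in some admissible cell, moving its last $D$ coordinates into $P$ cannot decrease $G$. Hence $0\le G\le1$ everywhere. Integration over $P$ gives
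$$\sum_Qc_Q\,\mu(Q\cap P)\le\mu(P).\tag{18}$$

*Step 3: the sample values outside $P$.* Put $G_Q=\sum_{Q'\le Q}c_{Q'}\mathbf 1_{Q'}$. The mean value theorem gives
$$G^q\le q\sum_Qc_Q\mathbf 1_QG_Q^{q-1}.$$
Fix an admissible $Q$ with pair $(b,u)$, and fix $x\in Q\cap P$. For $y\in Q\setminus P$ let $z=z(y)$ be the largest integer vector with $0\le z\le u$ and $y\in Q_{b+z}(x)$.

By (A3), the points with $z\ge(1-\delta)u$ have mass at most $\eta\mu(Q\cap P)$. For these we use $G_Q\le1$.

For the remaining points, $|u-z|\ge\delta|u|/(2D)$. Suppose that $Q'\le Q$ contains $y$ and has step $u'$. Its last $D$ sides contain the corresponding coordinates of both $x$ and $y$, so $u'\ge u-z$. Also $|u'|\le|u|$. There are at most $(|z|+1)^D$ such steps, and therefore
$$G_Q(y)\lesssim\frac1{\log n}\Big(\frac{|z|+1}{|u|}\Big)^D.$$
By (A2), the points with $2^l\le1+\max_iz_i<2^{l+1}$ have mass at most $DM(|u|/2^l)^\theta\mu(Q\cap P)$. We sum over $2^l\le|u|+1$ and use $\theta<D(q-1)$ to get
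$$\int_{Q\setminus P}G_Q^{q-1}d\mu\le\big(\eta+O((\log n)^{1-q})\big)\mu(Q\cap P).$$
Outside $P$ we have $|f_P|\le G$. For large $n$, (18) now yields
$$\int_{\mathbb T^d\setminus P}|f_P|^q\,d\mu\le2q\eta\,\mu(P).\tag{19}$$

*Step 4: choosing $P$.* On $P$ we have $|f_P|\le1$, and so
$$|f_P|^q\le|f_P|\le1-G+\Delta_a.$$
Call $P$ light if the cell of shape $a$ containing it has mass at most $2^{-n}/\eta$. For each $a$, at least half of the cells $P$ are light.

The nodes of mass less than $\eta/m$ have total mass at most $\eta$. At every other node $x$, Lemma 4 applies to $F_x$. Together with (17) and (19), this gives
$$\frac1k\sum_{a\in\mathcal A}\ \sum_{P\text{ light}}\Big(\int|f_P|^q\,d\mu+\eta\mu(P)\Big)\le(2q+4)\eta.$$
For some $P$ the summand is thus at most $(4q+8)\eta|P|$. The function $f=f_P$ satisfies the third assertion, and $\mu(P)\lesssim|P|$.

*Step 5: size and smoothness.* For admissible $Q$, (A1) gives
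$$|Q\cap P|=2^{-n-|u|}\le Mn^\theta2^{-(\log n)^2}\mu(Q\cap P).$$
The maximal intersections $Q\cap P$ are disjoint, so their union has measure $o(|P|)$. Hence $|\{f=1\}|\ge|P|/2\ge V/4$.

Using $c_Q\le|u|^{-D}$, (A1), (18) and (16), we also obtain
$$\sum_Qc_Q^{p_0}\le M2^n\sum_Q|u|^{\theta-D(p_0-1)}c_Q\,\mu(Q\cap P)\lesssim n^{D(q-p_0)}2^{-\sigma}\le2^{\sigma p_0\beta}.$$
Lemma 2, applied on the levels $n$ and $n+\sigma$, gives $\|f\|_{\mathbf W^r_p}\lesssim2^{(n+\sigma)\beta}\asymp V^{-\beta}$. ∎

## 4 Random Points and Recovery Guarantees

In this section $m$ is large, $n=\lceil\log_2m\rceil$ and $w_0=\lceil(\log n)^2\rceil$. For an integer $w\ge w_0$ we only consider wavelets with level in $[n-w,n+w]$. Let $\mathcal P_w$ be the set of sums $h=\sum c_I\psi_I$ of at most $2^w$ such wavelets with $|c_I|\le2^w$.

Two wavelets are *far* if their shapes differ by more than $(d+7)w$ in some coordinate, and *near* otherwise. For far wavelets,
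$$|I\cap I'|\lesssim2^{-n-(d+6)w}.\tag{20}$$
A point lies in $O(w^d)$ boxes that are near a given wavelet. We fix $\lambda=\lambda_w\asymp w^{-d}$ so that this number is at most $1/(16\lambda)$, and put $\nu(h)=\#\{I:|c_I|\ge\lambda\}$.

For a sum $Z$ of independent indicators, the exponential moments $\mathbb Ee^{\pm Z}$ give
$$\mathbb P(Z\le\tfrac12\mathbb EZ-t)\le e^{-t},\qquad\mathbb P(Z\ge2\mathbb EZ+t)\le e^{-t}.\tag{21}$$
The second bound also holds for dependent indicators, if $\mathbb EZ$ is replaced by a sum of deterministic bounds on their successive conditional probabilities.

**Lemma 5.** *Let $x^1,\dots,x^{m'}$ be independent and uniform in $\mathbb T^d$, where $m'\le nm$. With probability at least $1-1/m$, all $w\ge w_0$ and $h\in\mathcal P_w$ satisfy*
$$m'|\{|h|>1\}|\le2\#\{l:|h(x^l)|>\tfrac12\}+C\|c\|_{\ell_1}+C(n+w)(\nu(h)+1).$$

*Proof.* Let $\mathcal G_w$ consist of the $g\in\mathcal P_w$ with coefficients in $\lambda(\mathbb Z+\mathrm i\mathbb Z)$. At most $e^{C'(n+w)\nu}$ of them have exactly $\nu\ge1$ terms. Fix one and put $t=(C'+1)(n+w)\nu$. Let $U$ be the union of its boxes and $E=\{|g|>3/4\}\subset U$.

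Call $x^l$ *repeated* if $x^l\in I\cap I'$, where $I$ occurs in $g$, $I'$ is far from $I$, and $I'$ contains an earlier node belonging to $U$. Let $Y(g)$ be the set of nodes in $E$ that are not repeated.

By (21), with probability at least $1-2e^{-t}$, the set $E$ contains at least $m'|E|/2-t$ nodes and $U$ contains at most $2m'|U|+t\lesssim2^{3w}$ nodes. Each point lies in $O(2^{dw})$ boxes. As long as the bound for $U$ has not been exceeded, (20) shows that the next node is repeated with conditional probability at most
$$C\,2^{3w}\,2^{dw}\,2^w\,2^{-n-(d+6)w}\le1/m'.$$
Hence, except with probability $3e^{-t}$,
$$\#Y(g)\ge m'|E|/2-2t-2.\tag{22}$$
Summing over $g$, $\nu$ and $w$, all these events hold with probability at least $1-1/m$.

Now let $h\in\mathcal P_w$. Round the real and imaginary parts of its coefficients towards zero to obtain $g\in\mathcal G_w$. Then $g$ has at most $\nu(h)$ terms, and the coefficients of $h-g$ are bounded by $\min\{2\lambda,|c_I|\}$. We set $Y(0)=\emptyset$.

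If $|h-g|>1/4$ at a point, that point lies in two far boxes of $h$. By (20), such points form a set of measure at most $1/m'$. So (22) gives
$$m'|\{|h|>1\}|\le2\#Y(g)+C(n+w)(\nu(h)+1).\tag{23}$$

Suppose that $x\in Y(g)$ and $|h(x)|\le1/2$. Choose a box $I\ni x$ of $g$. The wavelets near $I$ contribute at most $1/8$ to $|(h-g)(x)|>1/4$. Hence the boxes $I'\ni x$ that are far from $I$ satisfy $\sum|c_{I'}|\ge1/8$. Since $x$ is not repeated, it is the first node of $U$ in each of these boxes. No box is therefore counted for two different $x$, and
$$\#\{x\in Y(g):|h(x)|\le\tfrac12\}\le8\|c\|_{\ell_1}.\tag{24}$$
Combine (23) and (24). ∎

Subsampling removes the factor $n$ from the last term.

**Lemma 6.** *There is a set $\mathbf X$ of at most $4m$ points such that all $h\in\mathcal P_{w_0}$ satisfy*
$$m|\{|h|>1\}|\le4\#\{x\in\mathbf X:|h(x)|>\tfrac12\}+C\|c\|_{\ell_1}+Cw_0^2(\nu(h)+1).$$

*Proof.* Write $w=w_0$. Fix $m'=nm$ distinct nodes for which all events in the preceding proof hold. Every box then contains $2^{O(w)}$ nodes, and every node lies in $2^{O(w)}$ boxes.

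Call two wavelets adjacent if some box shares a node with each of them. This graph has degree $2^{O(w)}$. Split $g\in\mathcal G_w$ into parts $g_i$ according to the connected components of its set of wavelets. By the definition of repeated nodes, $Y(g)$ is the disjoint union of the sets $Y(g_i)$.

Form $\mathbf X$ by retaining each node independently with probability $1/n$. For every connected $g\in\mathcal G_w$ with $\nu$ terms, declare
$$\#(\mathbf X\cap Y(g))\le\frac{\#Y(g)}{2n}-w^2\nu$$
a bad event of size $\nu$. Also split the nodes into $\lceil m/w^2\rceil$ groups of at most $nw^2$ elements. Retaining more than $3w^2$ nodes of a group is a bad event of size $1$.

By (21), a bad event of size $\nu$ has probability at most $e^{-w^2\nu}$. It depends on at most $\nu2^{Cw}$ nodes. Each node is involved in at most $2^{Cw\nu}$ events of size $\nu$, because a vertex in a graph of degree $\Delta$ belongs to at most $(e\Delta)^\nu$ connected sets of $\nu$ vertices.

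Give an event $A$ of size $\nu$ the weight $y_A=e^{-w^2\nu/2}$. For large $w$, the events $B$ sharing a node with $A$ have total weight at most $\nu$. Hence
$$y_A\prod_B(1-y_B)\ge y_Ae^{-2\nu}\ge\mathbb P(A).$$
This is the hypothesis of the Lovász local lemma [1, Lemma 5.1.1], so some $\mathbf X$ avoids all bad events. It has at most $4m$ points. Summing over components gives
$$\#Y(g)\le2n\big(\#(\mathbf X\cap Y(g))+w^2\nu(g)\big)\quad\text{for all }g\in\mathcal G_w.$$
Insert this into (23), divide by $n$ and use (24). ∎

**Theorem 2.** *There is an absolute constant $K_0$ such that the following holds for every $\kappa>0$ and all large $m$.*

*(i) With probability at least $1-1/m$, a design of $m$ independent uniform points with equal weights satisfies (6) with $K=K_0$ and $\varepsilon=\big((\log m)^{\max\{1,\vartheta\}+\kappa}/m\big)^\gamma$.*

*(ii) Some design of at most $5m$ points with equal weights satisfies (6) with $K=K_0$ and $\varepsilon=\big((\log m)^{\vartheta+\kappa}/m\big)^\gamma$.*

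*Proof.* In (i) let $\mathbf X$ be the points of Lemma 5 with $m'=m$. In (ii) add the points of Lemma 6. Write $\varepsilon=(L/m)^\gamma$.

For $v_1\in(v,q)$ put $L_0=n^{D(v_1-1)}+n$ in case (i) and $L_0=n^{D(v_1-1)}$ in case (ii). Choose $v_1$ and $0<\delta<\min\{1,q-v_1\}$ so that $L_0=o(L^{1-\delta})$.

We may assume $\|f\|_{L_q}>\varepsilon\|f\|_{\mathbf W^r_p}$. After scaling, there is $j\in\mathbb R$ with
$$\|f\|_{\mathbf W^r_p}=2^{j\beta},\qquad\|f\|_{L_q}=2^{-j/q},\qquad\Lambda:=m2^{-j}>L.$$
By the last bound of Lemma 3, there is a constant $T\ge1$ with $\int_{|f|>T}|f|^q\,dx\le2^{-j}/2$. Thus
$$m\int\min\{|f|,T\}^q\,dx\ge\Lambda/2.\tag{25}$$

Fix $0<\tau\le T$. Put $H=\Lambda T/\tau$ and $w=\max\{w_0,\lceil C_1\log H\rceil\}$, with a large constant $C_1$. Both $n$ and $1/\tau$ are bounded by fixed powers of $H$.

Levels $i\notin[n-w,n+w]$ satisfy $|i-j|\ge w/2$. By Lemma 3, their contribution to $f$ is uniformly at most
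$$C(n+w)^D2^{-\omega w/2}\le\tau/16.$$
The remaining levels comprise $O(n^Dw^d)$ shapes. Deleting all coefficients smaller than $\tau/(Cn^Dw^d)$ therefore changes $f$ by at most another $\tau/16$. Call the result $f_\tau$ and put $h=4f_\tau/(3\tau)$. Then
$$\{|f|>\tau\}\subset\{|h|>1\},\qquad\{|h|>1/2\}\subset\{|f|>\tau/4\}.$$

By Lemma 3, the coefficients $c$ of $h$ satisfy $\|c\|_{\ell_{v_1}}^{v_1}\lesssim w\tau^{-v_1}$. Each non-zero coefficient has modulus $\gtrsim n^{-D}w^{-d}$. Hence $h\in\mathcal P_w$ if $C_1$ is large, and
$$\|c\|_{\ell_1}\lesssim w^Cn^{D(v_1-1)}\tau^{-v_1},\qquad\nu(h)+1\lesssim w^C\tau^{-v_1}.$$

Every fixed power of $w$ is $\lesssim H^{\delta/2}$. If $w>w_0$, then also $n\lesssim H^{\delta/2}$. Apply Lemma 6 in case (ii) when $w=w_0$, and Lemma 5 otherwise. In all cases,
$$m|\{|f|>\tau\}|\le4\#\{x\in\mathbf X:|f(x)|>\tau/4\}+CL_0H^\delta\tau^{-v_1}.$$
Multiply by $q\tau^{q-1}$ and integrate over $(0,T]$. Since $v_1+\delta<q$, (25) gives
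$$\Lambda/2\le4^{q+1}\sum_{x\in\mathbf X}|f(x)|^q+CL_0\Lambda^\delta.$$
For large $m$ the last term is at most $\Lambda/4$. As $\Lambda=m\|f\|_{L_q}^q$ and $\#\mathbf X\le5m$, we obtain $\|f\|_{L_q}^q\le80\cdot4^q\|f\|_{L_q(\mu)}^q$. So $K_0=320$ suffices. ∎

## 5 Sharp Exponents and Comparison

**Corollary 1.** *Let $d\ge2$, $1<p<q<\infty$ and $r>1/p$. For every fixed $K\ge2K_0$,*
$$\varrho^K_m(\mathbf W^r_p)_{L_q}=m^{-\gamma}(\log m)^{(d-1)\gamma(q\gamma/r-1)+o(1)}.$$
*The lower bound holds for every fixed $K>0$.*

*Proof.* The upper bound follows from Theorem 2(ii) and Lemma 1. For the lower bound, insert the function of Theorem 1 into (6):
$$(V/4)^{1/q}\le C\varepsilon V^{-\beta}+K(\eta_0V)^{1/q}.$$
For small $\eta_0$ this gives $\varepsilon\gtrsim V^\gamma$. In both bounds $\kappa>0$ is arbitrary. ∎

**Corollary 2 (Guarantees of `rLasso` type).** *Let $d\ge2$, $1<p<2\le q<\infty$ and $r>1/p$, and fix $K$. If a design with at most $m$ nodes and a decoder satisfy (1) for $\tilde q\in\{2,q\}$ with some $N,\varepsilon>0$, then*
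$$N^{1/2-1/q}\varepsilon\ge m^{-\gamma}(\log m)^{(d-1)(r-2/p+1)\gamma/r-o(1)}.$$
*If $K$ is large enough in terms of $d,p,q,r$, this bound is attained up to $o(1)$ in the exponent.*

*Proof.* For the target space $L_2$, the number $\vartheta$ equals $\vartheta_2=D(r-2/p+1)/r$. Take $f$ from Theorem 1 for $L_2$, with $V=(\log m)^{\vartheta_2-\kappa}/m$ and small $\eta_0$. As in Corollary 1, $\varepsilon\gtrsim V^{\beta+1/2}$.

If $N\ge1/V$, this implies $N^{1/2-1/q}\varepsilon\gtrsim V^\gamma$. If $N<1/V$, then (1) with $\tilde q=q$ and $\mathbf y=0$ gives
$$(V/4)^{1/q}\le CN^{1/2-1/q}\varepsilon V^{-\beta}+K\eta_0^{1/2}V^{1/q},$$
with the same conclusion.

For attainment, use Theorem 2(ii) and the decoder (7) for $L_2$, and define $N$ by $\varepsilon=N^{-\beta-1/2}$. Lemma 3 with $2^j=N$ gives
$$\|g\|_{L_q}\lesssim N^{1/2-1/q}\big(\|g\|_{L_2}+\varepsilon\|g\|_{\mathbf W^r_p}\big).$$
Apply this to $g=f-R(\mathbf y)$ and use (6) and (8). ∎

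*Remark 1 (Comparison to* `rLasso`*).* For $p=4/3$, $q=2$ and $r=1$, the coefficient of $d-1$ in the logarithmic exponent is $3/4$ for the best linear method and $1/2$ in (2). For the best stable method it is $3/8$. Unlike (`rLasso`), the decoder (7) depends on the function class, and we make no claim about its computational cost.

*Remark 2 (Comparison to* `Smolyak`*).* Sparse grids give the rate $m^{-\gamma}(\log m)^{(d-1)\gamma}$, see [3, Corollary 7.1]. Corollaries 1 and 2 improve this upper bound for $\varrho_m$ whenever $1<p<2$, $p<q<\infty$ and $d\ge2$. For $q\le2$ the sparse grid rate is that of the Kolmogorov widths [6, Theorem 4.3.1], so every linear method is outperformed.

For $2\le p<q$ the sparse grid rate is optimal with exact data, see [14, Remark 7]. Here $v>2$, so no design attains that rate with an $L_q$-stable decoder. In particular, stability cannot in general be omitted from Corollary 1.

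*Remark 3 (What remains open).* The functions of Theorem 1 are small at the nodes but need not vanish there. They therefore give no lower bound for $\varrho_m$ itself, and we do not determine its order for $p<2$, $p<q$. We also leave open the size of the factor $(\log m)^{o(1)}$ in (3) and the behaviour when $K$ grows with $m$.
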